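# Bootstrap Ranking & Selection of Means with Arbitrarily Many Independent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bootstrap procedure of Lee and Nelson (2016) samples $k$ simulated systems until the estimated coverage of simultaneous intervals of half-width $\delta$ reaches $1-\alpha$. They proved its validity as $\delta\downarrow0$ with $k$ fixed. For means, we show that the unmodified procedure is asymptotically valid uniformly over all $k$, with no growth condition, when the systems are simulated independently. We assume variances bounded below, bounded central moments of some order $q>2$, and $\alpha\le0.06$. For uniformly bounded outputs any $\alpha$ is allowed, and the sample size is asymptotically that of normal theory. With common random numbers, coverage is asymptotically exact for nondegenerate problems with $k\le\delta^{-\tau}$ and $\tau<q-2$. The exponent $q-2$ is sharp, and polynomially many dependent systems can make the probability of correct selection arbitrarily small.

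## 1 Introduction

Ranking and selection (R&S) procedures decide how long to simulate $k$ systems so that the apparent winner is, with probability $1-\alpha$, within $\delta$ of the best. Most are derived for normal outputs. Lee and Nelson (2016) dispensed with this assumption by stopping when a bootstrap estimate of simultaneous coverage is high enough. Their guarantee of the probability of correct selection (PCS) is a limit as $\delta\downarrow0$ for one fixed problem. It leaves open whether the value of $\delta$ at which the guarantee takes effect shrinks as $k$ grows.

There are reasons to expect that it does. The largest of $k$ estimation errors depends on the far tails of the sample means, where normal and bootstrap approximations eventually fail. With heavy tails and enough systems, a single observation can move some sample mean by more than $\delta$. The usual argument that replaces the stopping time by a constant is then unavailable.

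We prove that, for independently simulated systems, the guarantee for means is nevertheless uniform in $k$. The procedure is unchanged: no observation is trimmed and no interval is widened. We need a common lower bound on the variances and a common bound on a central moment of order $q>2$. Unless the outputs are uniformly bounded, we also need a confidence level of at least 94%. We then show that the result fails under common random numbers (CRN), and find the critical growth exponent for coverage in that case.

Section 2 reviews earlier work, Section 3 specifies the procedures, and Section 4 states the results. Section 5 concludes. Proofs are in the Appendix.

## 2 Background

Let $X_{ij}$ be the $j$th output of system $i$. The vectors $(X_{1j},\dots,X_{kj})$ are i.i.d. with mean $\mu$ and covariance $\Sigma$. Write $Y_{ij}=X_{ij}-\mu_i$ and $\sigma_i^2=\mathrm{Var}(Y_{i1})$, and let $e_n=\bar X_n-\mu$ be the error vector. We measure its size by
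$$D(y)=\max_i|y_i|\quad\text{(marginal rule)}\qquad\text{or}\qquad D(y)=\max_{i,j}(y_i-y_j)\quad\text{(pairwise rule)}.$$
The event $D(e_n)\le\delta$ says that intervals of half-width $\delta$ cover all means, or all differences of means. In the second case the system with the largest sample mean is within $\delta$ of the best (Hsu, 1996). Let $a$ be the $1-\alpha$ quantile of $D$ under $N(0,\Sigma)$. Normal theory with known covariance would take $a^2/\delta^2$ replications.

Extending the one-system result of Swanepoel et al. (1983), Lee and Nelson obtained the following for the stopping time $N$ of Section 3.

**Theorem** (Lee and Nelson, 2016, Theorem 1 and Corollary 2). *Fix $k$ and an output distribution with finite third moments and positive definite $\Sigma$. As $\delta\downarrow0$, $\delta^2N\to a^2$ a.s. and $\Pr\{D(e_N)\le\delta\}\to1-\alpha$.*

This belongs to the fixed-dimensional theory of Anscombe (1952), Chow and Robbins (1965) and Glynn and Whitt (1992). Blanchet et al. (2026) extend that theory to infinite variance and long memory, using a different rule and a fixed estimation problem. Li et al. (2025) study heavy-tailed selection with many systems for adaptive allocation rules.

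Results for growing $k$ mostly concern a deterministic sample size $n$, and they restrict $k$ in terms of $n$. Gaussian and bootstrap approximations for maxima are developed by Chernozhukov et al. (2017) and Deng and Zhang (2020). The sharp Gaussian bound of Chernozhukov et al. (2026) covers $\log k=o(n^{1/3})$ for bounded data. Fan et al. (2007) allow $\log k$ almost as large as $n^{1/2}$ for bootstrap $t$-tests. Closest in spirit is Deng (2020), who obtains a one-sided coverage guarantee by inflating the bootstrap quantile, with an error of order $(\log^3(nk)/n)^{1/2}$. With only $q$ moments, Gaussian critical values can fail beyond $k=n^{q/2-1}$ (Kock and Preinerstorfer, 2023). Lou and Wu (2017) and Resende (2024) pass that barrier by changing the estimator. We know of no earlier guarantee for the ordinary bootstrap stopping rule that is uniform in $k$.

## 3 Procedures

Without CRN, each system's outputs are resampled independently of the others. With CRN, whole output vectors are resampled. In both cases $e_n^*=\bar X_n^*-\bar X_n$, and $\Pr^*$ denotes probability given the data.

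**Bootstrap procedure** (Lee and Nelson, 2016)

1. Take $n=n_0$ replications of every system.
2. Compute $P_n^*=\Pr^*\{D(e_n^*)\le\delta\}$.
3. If $P_n^*\ge1-\alpha$, set $N=n$ and report the intervals; under the pairwise rule, also select the largest sample mean. Otherwise add one replication of every system and return to Step 2.

As in the original theorem, $P_n^*$ is the exact bootstrap probability. Throughout, $n_0=n_0(\delta)$ satisfies $n_0\to\infty$ and $\delta^2n_0\to0$. It does not depend on $k$.

## 4 Asymptotic Analysis

A *problem* consists of a number $k\ge2$ and an output distribution. Fix $q>2$ and $K\ge1$, and consider problems with
$$\mathrm E|Y_{i1}|^q\le K\quad\text{for all }i.\tag{1}$$
Let $\mathcal I$ be the class of such problems, **of every size $k$**, in which the systems are independent and all $\sigma_i^2\ge1$. The constant 1 only fixes the unit of measurement.

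**Theorem 1.** *Use either rule, without CRN.*

*(a) If $0<\alpha\le0.06$, then*
$$\lim_{\delta\downarrow0}\ \inf_{\mathcal I}\ \Pr\{D(e_N)\le\delta\}=1-\alpha .$$

*(b) For every $\alpha\in(0,1)$, uniformly over $\mathcal I$ as $\delta\downarrow0$,*
$$\delta^2N/a^2\ge1-o_P(1),\qquad N=O_P\big(\delta^{-2}\log k+(k\delta^{-q})^{1/(q-1)}\big).$$

*(c) Fix $B\ge1$. On the subclass of $\mathcal I$ with all $|Y_{ij}|\le B$, the conclusion of (a) holds for every $\alpha\in(0,1)$, and $\delta^2N/a^2\to1$ in probability, uniformly.*

**Proof.** See Appendix A.2. □

In part (c), $N$ has order $\delta^{-2}\log k$, so $\log k$ may exceed $N^{1-\epsilon}$ for any given $\epsilon>0$. The proof therefore does not try to show that the bootstrap is consistent. It shows instead that an observation large enough to spoil coverage by itself prevents stopping, and that the bootstrap does not underestimate the frequency of the remaining errors. Finally, $P_n^*$ crosses $1-\alpha$ sharply enough that the stopping time cannot favor those errors.

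For dependent systems we assume only that
$$\max_i\sigma_i^2\ge1\ \ \text{(marginal rule)},\qquad \max_{i,j}\mathrm{Var}(Y_{i1}-Y_{j1})\ge1\ \ \text{(pairwise rule)}.\tag{2}$$

**Theorem 2.** *Fix $\alpha\in(0,1)$ and $0<\tau<q-2$. Use either rule, with or without CRN. Uniformly over problems satisfying (1), (2) and $k\le\delta^{-\tau}$, as $\delta\downarrow0$:*

*(a) $\delta^2N/a^2\to1$ in probability;*

*(b) $\Pr\{D(e_N)\le\delta\}\to1-\alpha$.*

**Proof.** See Appendix A.3. □

After rescaling, Theorem 2 covers every problem in the Lee–Nelson theorem, with convergence in probability in (a). It also permits singular $\Sigma$ and infinite third moments.

**Corollary 1.** *Under the assumptions of Theorem 1(a), Theorem 1(c) or Theorem 2, the pairwise rule selects a system within $\delta$ of the best with probability at least $1-\alpha-o(1)$, uniformly over the corresponding class.*

**Proof.** If $i$ is selected, then $\mu_j-\mu_i\le e_{i,N}-e_{j,N}\le D(e_N)$ for every $j$. □

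The last theorem shows that independence cannot be dropped from Theorem 1, and that the exponent in Theorem 2 is sharp.

**Theorem 3.** *Fix $\alpha\in(0,1)$ and $K\ge2^q$. There are problems with CRN, depending on $\delta$ and satisfying (1), (2) and $\min_i\sigma_i^2\ge1$, of each of the following kinds.*

*(a) For either rule, $k=\lceil\delta^{-(q-2)}\rceil$ and $\limsup_{\delta\downarrow0}\Pr\{D(e_N)\le\delta\}<1-\alpha$.*

*(b) Given $\eta>0$, we have $k\le\delta^{-C}$ for a constant $C=C(\eta,\alpha,q)$, the best mean exceeds all others by more than $\delta$, and the pairwise rule has $\limsup_{\delta\downarrow0}\mathrm{PCS}\le\eta$.*

**Proof.** See Appendix A.4. □

**Remark.** When $n$ has order $\delta^{-2}$, the exponent $q-2$ matches the threshold found by Kock and Preinerstorfer (2023) for Gaussian critical values. Our proofs also use the known fact that an extreme observation enters the bootstrap mean with an approximately Poisson weight (Athreya, 1987; Knight, 1989).

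## 5 Conclusions

Under the conditions of Theorem 1, how small $\delta$ must be for the bootstrap guarantee to take effect does not depend on the number of independent systems. With CRN it does. Uniform guarantees for quantiles remain open, as does the range of $\alpha$ in which Theorem 1(a) holds for unbounded outputs. Our proof uses $\alpha<1-83/(12e^2)\approx0.064$.

## A Appendix

### A.1 Auxiliary Results

We prove uniform statements along an arbitrary sequence $\delta\downarrow0$, letting the problem depend on $\delta$. The positive constants $c,C$ may change from line to line and do not depend on $\delta$ or the problem. "W.h.p." means with probability tending to one. Terms $o(1)$ are uniform over the stated ranges of systems, sample sizes and levels. Chebyshev's inequality and the strong law give $N<\infty$ a.s.

We use Bennett's inequality in the following form. An average of $r$ i.i.d. centered variables, bounded by $B$ and with variance at most $v$, exceeds $u$ in modulus with probability at most $2(ev/(uB))^{ru/B}$. We also use Chernoff's bound: a sum of independent $[0,B]$-valued variables with total mean $m$ exceeds $u$ with probability at most $(em/u)^{u/B}$.

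**Theorem A.1** (Chernozhukov et al., 2017, Proposition 2.1, Remark 4.1 and Lemma A.1). *Let $V_1,\dots,V_n$ be i.i.d. centered vectors in $\mathbb R^p$, $n\ge4$, $p\ge3$, with covariance $\Omega$ and coordinates bounded by $B\ge1$. Let $G\sim N(0,\Omega')$, and let both matrices have diagonal entries in $[1/2,2]$. For every rectangle $R$,*
$$\Big|\Pr\{n^{-1/2}\textstyle\sum_jV_j\in R\}-\Pr\{G\in R\}\Big|\le C\big(B^2\log^7(pn)/n\big)^{1/6}+C\|\Omega-\Omega'\|_{\max}^{1/3}\log^{2/3}p .$$
*Moreover, $\Pr\{G\le y+s\mathbf 1\}-\Pr\{G\le y\}\le Cs\sqrt{\log p}$ for all $y$ and $s>0$.*

**Lemma A.1.** *Assume (1), and consider one coordinate, or a difference of two, with variance $\sigma^2\ge1$. W.h.p. its resampling variance is $\sigma^2+o(1)$ for all $n\ge n_0$. For each $\eta>0$, with probability at least $1-\eta-o(1)$, the following also holds for all $n,r\ge n_0$: the sum of $r$ centered draws at time $n$, divided by $\sigma\sqrt r$, is within $o(1)$ of $N(0,1)$ in Kolmogorov distance.*

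**Proof.** Sample averages are reverse martingales. By (1), the first and second sample moments converge in $L^1$ uniformly, so the maximal inequality gives the first claim. It also bounds the $q$th absolute sample moments by $2K/\eta$ for all $n$, except with probability $\eta$. Lyapunov's theorem gives the second claim. □

Set $x_0=\delta$ for the marginal rule and $x_0=\delta/2$ for the pairwise rule. Let $\underline x=2x_0/3$ and $\mathcal X=[\underline x,2\underline x]$. For a vector $y$ put $U=\max_iy_i$ and $V=\max_i(-y_i)$. Say that $y$ **fails** if
$$U\vee V>\delta\ \ \text{(marginal rule)},\qquad (U\vee\underline x)+(V\vee\underline x)>\delta\ \ \text{(pairwise rule)}.$$
Then $D(y)>\delta$ implies failure, and the converse holds if $U,V\ge\underline x$. Failure is an increasing function of the indicators of $\{U>x\}$ and $\{V>x\}$, $x\in\mathcal X$.

Let $\Psi(H^+,H^-)$ be the probability of no failure when $U,V$ are independent with distribution functions $e^{-H^+},e^{-H^-}$ on $\mathcal X$. Conditioning on one variable at a time gives
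$$\Psi(H^+,H^-)-\Psi(\tilde H^+,\tilde H^-)\le\sum_\pm\sup_{\mathcal X}\big(e^{-H^\pm}-e^{-\tilde H^\pm}\big)_+ .\tag{A.1}$$

**Lemma A.2.** *Let $y_1,\dots,y_k$ be independent with $\max_i\Pr\{|y_i|>\underline x\}\to0$, and let $H^\pm(x)=\sum_i\Pr\{\pm y_i>x\}$. Then $y$ avoids failure with probability $\Psi(H^+,H^-)+o(1)$.*

**Proof.** Let $p_i=\Pr\{|y_i|>\underline x\}$. Give system $i$ a Poisson number, of mean $-\log(1-p_i)$, of independent draws from the law of $y_i$ given $|y_i|>\underline x$. Keeping one at random, or zero if there is none, reproduces $y_i\mathbf 1\{|y_i|>\underline x\}$. Given the largest point overall (ties broken at random), its owner has another point with probability $O(\max p_i)$. The same holds for the smallest point. We may therefore keep all points. The positive and negative points form independent Poisson processes with tail intensities $(1+o(1))H^\pm$. Apply (A.1). □

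### A.2 Proof of Theorem 1

**The upper bound in (b).** Take $n=\lceil A(\delta^{-2}\log k+(k\delta^{-q})^{1/(q-1)})\rceil$ with $A$ large. Write $ne^*_{i,n}=\sum_j(W_j-1)Y_{ij}$, where the multinomial weights are independent of the data. These weights are i.i.d. Poisson variables conditioned on an event of probability at least $c/\sqrt n$. Rosenthal's inequality therefore gives $\Pr\{\sum_j(W_j-1)^2>2n\}=O(n^{-q})$.

For independent centered $\xi_j$, the Fuk–Nagaev inequality (Nagaev, 1979) states that
$$\Pr\{|\textstyle\sum\xi_j|>u\}\le C_qu^{-q}\sum\mathrm E|\xi_j|^q+2\exp(-c_qu^2/\sum\mathrm E\xi_j^2).$$
Applying it given the weights, and using $k\le n^{q-1}$, we get
$$\mathrm E(1-P_n^*)\le Ckn^{1-q}\delta^{-q}+2ke^{-cn\delta^2}+Ckn^{-q}\le CA^{1-q}+2k^{1-cA}+o(1).$$
Since $\Pr\{N>n\}\le\mathrm E(1-P^*_n)/\alpha$, the bound follows.

**Setup for the remaining claims.** We may assume $q\le3$. Theorem 2, proved independently below, handles $k\le\delta^{-(q-2)/2}$. It also shows that the infimum in (a) is at most $1-\alpha+o(1)$. Passing to a subsequence, assume $k>\delta^{-(q-2)/2}$.

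Define $n_c$ by $\sum_iw_i=1$, where $w_i=\exp(-n_cx_0^2/(2\sigma_i^2))$, and put $L=n_c\delta^2$. Then $L\asymp\log k\ge c\log(1/\delta)$, so $k,n_c\le e^{CL}$. For fixed $\zeta\in(0,1)$,
$$\sum_iw_i^{1+\zeta}\le e^{-c\zeta L},\qquad w_i^{1-\zeta}\ge e^{c\zeta L}w_i.\tag{A.2}$$
Let
$$\kappa=(\log(1/\delta))^{-1/2},\quad M=(\log\log(1/\delta))^{1/2},\quad b=M/\delta,\quad \nu_0=\lceil0.7n_c\rceil,\quad\bar n=2\nu_0 .$$
Note that $\kappa^ce^{CM}\to0$ for all fixed $c,C$.

Call $Y_{ij}$ *large* if $|Y_{ij}|>b$, and *small* otherwise. The successive small values of system $i$ are i.i.d. with a law $Q_i$, independently of the positions and values of the large ones. Let $\hat Q_{i,s}$ be the empirical law of the first $s$ small values.

Call a law on $[-b,b]$ *regular* for system $i$ if its mean is within $2\kappa$ of zero, its second moment is within $2\kappa$ of $\sigma_i^2$, and its third absolute moment is at most $2\kappa/\delta$. By (1), $Q_i$ satisfies these bounds with $\kappa$ in place of $2\kappa$, and its mean is $O(\delta^{q-1})$. Apply Bennett's inequality to $Y$, $Y^2$ and $|Y|^3$, whose variances under $Q_i$ are $O(1)$, $O(b^{4-q})$ and $O(b^{6-q})$. This gives
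$$\Pr\{\hat Q_{i,s}\text{ is not regular}\}\le6\exp\big(-cs\delta^2\kappa\log(1/\delta)/M^3\big).$$
More than $\kappa n\delta^2$ of the first $n$ observations are large with probability at most $(C\delta^{q-2}/\kappa)^{\kappa n\delta^2}$. Since $\kappa\log(1/\delta)/M^3\to\infty$, a union bound shows that w.h.p. neither exception occurs for any $i$ and any $s,n\ge n_c/2$. Call this event $\mathcal G$.

We often omit the index $i$. For a regular $Q$, let $\Lambda_Q$ be its centered cumulant generating function and $I_Q$ the Legendre transform of $\Lambda_Q$. Let $G_Q(r,v)$ be the probability that a sum of $r$ centered draws exceeds $v$. Part (a) below is the tilting argument of Bahadur and Rao (1960).

**Lemma A.3.** *(a) Uniformly over regular $Q$ and $|\lambda|\le C\delta$, we have $\Lambda_Q''(\lambda)=\sigma^2+o(1)$. If also $\lambda\sqrt r\to\infty$, then uniformly in $v$,*
$$G_Q(r,v)=\frac{e^{r\Lambda_Q(\lambda)-\lambda v}}{\lambda\sigma\sqrt{2\pi r}}\big(e^{-z^2/2}+o(1)\big),\qquad z=\frac{v-r\Lambda_Q'(\lambda)}{\sqrt{r\Lambda_Q''(\lambda)}}.\tag{A.3}$$
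*In particular, $G_Q(r,v)\sim\sigma\sqrt r\,e^{-rI_Q(v/r)}/(v\sqrt{2\pi})$ when $\sqrt r\ll v\le Cr\delta$.*

*(b) If $r,s\in[n_c/2,2n_c]$ and $v\asymp r\delta$, then*
$$\mathrm E\big[G_{\hat Q_{i,s}}(r,v);\ \hat Q_{i,s}\text{ regular}\big]\ge(1-o(1))G_{Q_i}(r,v).$$

**Proof.** (a) Use $|e^{\lambda y}-1|\le|\lambda y|e^{CM}$ on $[-b,b]$. Tilting changes the first two moments by $o(1)$, and the tilted third absolute moment is $o(1/\delta)$. If $Z$ is the centered sum, then
$$G_Q(r,v)=e^{r\Lambda_Q(\lambda)-\lambda v}\,\mathrm E_\lambda[e^{-\lambda(Z-v)};Z>v].$$
The integrand has total variation 2. By the Berry–Esseen theorem, replacing $Z$ by a normal variable costs $o(1/(\delta\sqrt r))$. The normal integral gives (A.3), because the standard normal density is Lipschitz. For the last claim choose $\lambda\sim v/(r\sigma^2)$ with $z=0$.

(b) Write $\Lambda,\hat\Lambda$ for the two cumulant functions, and choose $\lambda$ with $r\Lambda'(\lambda)=v$. Let $y$ denote a small value minus its expectation, and let bars denote averages over the $s$ values. Then
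$$\hat\Lambda(\lambda)=\log\overline{e^{\lambda y}}-\lambda\bar y,\qquad
\hat\Lambda'(\lambda)=\frac{\overline{y(e^{\lambda y}-1)}-\bar y\,(\overline{e^{\lambda y}}-1)}{\overline{e^{\lambda y}}}.$$
The variances of $y$, $e^{\lambda y}$ and $y(e^{\lambda y}-1)$ are at most $C$, $\delta^2e^{CM}$ and $\delta^{q-2}e^{CM}$. Let $\Omega$ be the event that $\hat Q_{i,s}$ is regular and that the three averages differ from their means by at most $s^{-1/2}$ times $\delta^{-1/4}$, $\delta^{1/2}$ and $\delta^{(q-2)/4}$, respectively. Then $\Pr(\Omega^c)\le\delta^{c_1}$ for some $c_1>0$.

On $\Omega$ we have $\sqrt r(\hat\Lambda'-\Lambda')(\lambda)=o(1)$ and $r(\hat\Lambda-\Lambda)(\lambda)=\xi+o(1)$, where
$$\xi=\frac rs\sum_{j\le s}\big(e^{\lambda y_j-\Lambda(\lambda)}-1-\lambda y_j\big).$$
By (A.3), it suffices to prove $\mathrm E[e^\xi;\Omega]\ge1-o(1)$. The summands are centered and bounded by $e^{CM}$. If $\mathrm{Var}\,\xi\le\delta^{-c_1/2}$, use $e^\xi\ge1+\xi$ and $|\mathrm E[\xi;\Omega^c]|\le\delta^{c_1/4}$. Otherwise the Berry–Esseen theorem gives $\Pr\{\xi>1\}\to1/2$, so the expectation is at least $e/2-o(1)$. □

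**Lemma A.4.** *Fix $\theta>0$ and $\zeta\in(0,1)$. W.h.p.:*

*(a) For all $n_0\le n\le(1-\zeta)n_c/\theta^2$, the extremes of $e_n^*$ satisfy $\Pr^*\{U\wedge V>\theta x_0\}=1-o(1)$.*

*(b) For all $i$ and $n\ge n_1:=(1+\zeta)n_c/\theta^2$, the sum of the small observations among the first $n$ has modulus at most $(1+o(1))\theta nx_0$.*

**Proof.** Put $x=\theta x_0$.

(a) Call a system typical if the second conclusion of Lemma A.1 holds. Fix a large $A$. If $n\ge A/\delta^2$, split the draws into groups with lengths $r\in[A/\delta^2,3A/\delta^2]$. For a typical system, a centered group mean exceeds $x$ with probability at least $\exp(-(1+\zeta)rx^2/(2\sigma^2))$. If $n<A/\delta^2$, the whole centered mean exceeds $x$ with probability at least some $c_A>0$. The lower tail is treated in the same way, so
$$\Pr{}^*\{\pm e^*_{i,n}>x\}\ge c_Aw_i^{1-\zeta^2}.$$
By Markov's inequality, typical systems carry at least half of $\sum w_i$ with probability $1-2\eta-o(1)$. By (A.2), the displayed probabilities then have diverging sums. Use independence and let $\eta\downarrow0$.

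(b) Let $Z_r$ be the centered partial sums of the small values, and let $\lambda=x/\sigma^2$. The maximal inequality for the exponential martingale gives $\lambda Z_r\le r\Lambda(\lambda)+n_1x^2/(2\sigma^2)$ for all $r$, except with probability $w_i^{1+\zeta}$. Thus $Z_r\le(1+o(1))nx$ for $r\le n$. Treat $-Z_r$ likewise, recall that $Q_i$ has mean $o(\delta)$, and use (A.2). □

Taking $\theta=1$ and $\theta=2/3$ in (a) shows that, w.h.p.,
$$N\ge(1-o(1))n_c,\qquad P_n^*=\Pr{}^*\{e_n^*\text{ does not fail}\}+o(1)\quad(n_0\le n\le\bar n).\tag{A.4}$$
Normal tail bounds and (A.2) give $a^2\sim\delta^2n_c$. This completes part (b) of the theorem.

For bounded outputs no observation is large. On $\mathcal G$, the exponential Markov inequality then gives $1-P_n^*\le2\sum_iw_i^{1+\zeta/2}\to0$ at $n=\lceil(1+\zeta)n_c\rceil$. This proves the sample-size claim in (c). Only the lower bound on coverage remains.

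**Large observations.** Divide time into blocks $[\nu,2\nu)$ with $\nu=2^j\nu_0$, $j\ge0$. Put $t_\nu=\varepsilon\nu\delta$. A system is *tame* in a block if the moduli of its large observations up to time $2\nu$ sum to less than $t_\nu$. Otherwise it is *wild*. By Lemma A.1, w.h.p.,
$$e^*_{1,n}=o(\delta)\text{ in bootstrap probability, uniformly in }n\ge\nu_0.\tag{A.5}$$

**Lemma A.5.** *Let $\alpha\le0.06$ and fix $\varepsilon\in(0,1)$. W.h.p., in every block containing a time with $P_n^*\ge1-\alpha$, every wild system satisfies the following up to time $2\nu$:*

*(i) all partial sums of its small values have modulus at most $t_\nu$;*

*(ii) the moduli of its large observations, omitting the greatest, sum to at most $5t_\nu$.*

**Proof.** Fix a block, and write $t=t_\nu$ and $L_\nu=\nu\delta^2$. Let $m_i$ be the least number of large observations up to time $2\nu$ whose moduli sum to at least $t$. Define $m_i'$ likewise up to time $\nu$. Each is either infinite or at most $1+\varepsilon L_\nu/M$.

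*Step 1.* We claim that there is $p=p(\varepsilon)\in(0,1)$ such that, on $\mathcal G$,
$$\Pr{}^*\{|e^*_{i,n}|>2\delta\}\ge p^{m_i'}\qquad(\nu\le n<2\nu).\tag{A.6}$$
If $m_i'<\infty$, choose $m\le m_i'$ large observations of one sign with total modulus at least $t/2$. Put $R=\lceil40/\varepsilon\rceil$. On $\mathcal G$, at least half the sample has modulus at most a constant $C_0\le b/2$. Consider two disjoint resampling events:

- No chosen observation is drawn, and the last $Rm$ draws have modulus at most $C_0$. This has probability at least $(e^{-2}2^{-R})^m$.
- Each chosen observation is drawn exactly $R$ times. This has probability at least $(e^{-2}2^{-R}/R!)^m$.

In both cases the other $n-Rm$ draws are i.i.d. uniform on the unchosen observations. Couple them to be equal. The two bootstrap sums then differ by at least $Rt/4>4n\delta$, so one of them is more than $2n\delta$ from the sample sum. This proves (A.6).

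By (A.5), $P_n^*\ge1-\alpha$ now forces $\prod_i(1-p^{m_i'})\ge1/2$, and hence $\sum_ip^{m_i'}\le1$. By independence, this last event has probability at most $e^{1-B_\nu/2}$, where $B_\nu=\sum_i\mathrm Ep^{m_i'}$. Given $m_i=m$, the $m$ greatest moduli all occur by time $\nu$ with probability at least $3^{-m}$. Therefore $B_\nu\ge\sum_i\mathrm E(p/3)^{m_i}$.

*Step 2.* Given $m_i=m<\infty$, we show that (i) or (ii) is violated with probability at most $C_\varepsilon L_\nu^{-1/2}(p/3)^m$. For (i), the exponential maximal inequality gives the bound $2e^{-c\varepsilon^2L_\nu}$. This suffices because $m\le1+\varepsilon L_\nu/M$ and $M\to\infty$.

For (ii), condition on the $m$ greatest moduli $a_1\ge\dots\ge a_m$, breaking ties at random. Since $a_2+\dots+a_m<t$, a violation requires the remaining large moduli to sum to more than $4t$. The remaining observations are conditionally i.i.d. Their contributions are stochastically dominated by $a_m\wedge(|Y|\mathbf 1\{|Y|>b\})$, and so have total mean at most $\vartheta t$, where $\vartheta=2K\delta^{q-2}/\varepsilon\to0$.

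Chebyshev's inequality bounds the probability by $C_\varepsilon/L_\nu$, which settles $m=1$. For $m\ge2$ we have $a_m\le2t/m$, so Chernoff's inequality also gives the bound $\vartheta^{2m}$. Take the geometric mean of the two bounds.

*Step 3.* Outside the exceptional events for $\mathcal G$ and (A.5), the lemma is violated in this block with probability at most
$$\min\{e^{1-B_\nu/2},\,C_\varepsilon L_\nu^{-1/2}B_\nu\}\le C_\varepsilon L_\nu^{-1/4}.$$
The sum over blocks is at most $C_\varepsilon L^{-1/4}\to0$. □

From now on let $\varepsilon\downarrow0$ so slowly that Lemma A.5 remains true and $\varepsilon\ge\kappa$; for bounded outputs take $\varepsilon=\kappa$. Let $e_n^{\rm t}$ be $e_n$ with its wild coordinates replaced by zero.

**Lemma A.6.** *Under the assumptions of Theorem 1(a) or (c), w.h.p. $D(e_N)>\delta$ implies that $N<\bar n$ and that $e_N^{\rm t}$ fails.*

**Proof.** By (A.4) and Lemma A.4(b), tame systems have $|e_{i,N}|\le(1+o(1))x_0$. If $N\ge\bar n$, they have $|e_{i,N}|\le(0.9+o(1))x_0$. This settles bounded outputs, for which no system is wild.

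For a wild system, let $Ny_i$ be its large observation of greatest modulus up to time $N$, or zero if there is none. Lemma A.5 and $\mathcal G$ give
$$e_{i,N}=y_i+o(\delta),\qquad e^*_{i,N}=(W_i-1)y_i+o_{P^*}(\delta).$$
Here the $W_i$ are independent Binomial$(N,1/N)$ variables, and the second remainder has mean zero and variance at most $(CN+25t_\nu^2)/N^2$. Since $\Pr\{W_i\ge3\}\to1-5/(2e)>0.08$, stopping and (A.5) force $|y_i|\le(1/2+o(1))\delta$ for every wild $i$. This settles the marginal rule.

For the pairwise rule, all errors now have modulus at most $(1/2+o(1))\delta$. If $D(e_N)>\delta$, the two extremes therefore have opposite signs and moduli $(1/2+o(1))\delta$.

Suppose both belong to wild systems $i,j$. The event $(W_i-1)_++(W_j-1)_+\ge3$ has limiting probability $1-83/(12e^2)>0.06$. It makes the bootstrap range at least $3\delta/2-o_{P^*}(\delta)$, which contradicts stopping.

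Suppose exactly one is wild. The tame extreme forces $N<\bar n$, so both bootstrap extremes exceed $\delta/3$ in modulus with probability $1-o(1)$, by Lemma A.4(a). The event $W_i\ge3$ then gives a range of at least $4\delta/3-o_{P^*}(\delta)$, again a contradiction. Hence both extremes are tame, and $N<\bar n$. □

**Comparison of tails.** We now work in the first block, with $t=t_{\nu_0}$. Let $T_n^+$ and $T_n^-$ be the total moduli of a system's positive and negative large observations up to time $n$. Define
$$\beta_i=2\bar n\,\mathrm E[|Y|;Y<-b],\quad
\Gamma_i^+=e^{2\delta\beta_i}\,\mathrm E[e^{2\delta T^+_{\bar n}};T^+_{\bar n}\le t],\quad
g_i^+(n,x)=\frac{\sigma_ie^{-nI_{Q_i}(x)}}{x\sqrt{2\pi n}}.$$
Define $\Gamma_i^-$ and $g_i^-$ by changing the sign of $Y$, and put $\rho^\pm(n,x)=\sum_i\Gamma_i^\pm g_i^\pm(n,x)$.

We have $\delta(\beta_i+t)=o(L)$ and $\mathrm ET^\pm_{\bar n}=o(t)$, so $\log\Gamma_i^\pm=o(L)$. Thus, for $\nu_0\le n\le\bar n$ and $x\in\mathcal X$,
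$$\Gamma_i^\pm g_i^\pm=e^{-nx^2/(2\sigma_i^2)+o(L)},\qquad-\partial_n\log\rho^\pm\asymp\delta^2,\qquad-\partial_x\log\rho^\pm\asymp n_c\delta.\tag{A.7}$$

Suppose that $m$ of a system's first $n$ observations are large, and that $m^*$ of its bootstrap draws are large. Let $\Delta$ be the sum of the large draws minus the sum of the large observations. Let $\hat\mu$ be the mean of $\hat Q_{i,n-m}$. Then
$$ne^*_{i,n}=Z^*+\Delta-(m^*-m)\hat\mu,\tag{A.8}$$
where, given $(m^*,\Delta)$, $Z^*$ is a sum of $n-m^*$ centered draws from $\hat Q_{i,n-m}$. Put
$$\mathcal C_i=\{m^*\le L,\ |\Delta|\le n_cx_0/100\},\qquad f_i^\pm(n,x)=\Pr{}^*\{\pm e^*_{i,n}>x,\ \mathcal C_i\}.$$

**Lemma A.7.** *The following hold uniformly in $\nu_0\le n\le\bar n$ and $x\in\mathcal X$.*

*(a) For $0<\gamma\le1$, the probability that $\pm e^{\rm t}_{i,n'}>x$ for some $n'\in[n,n+\gamma/\delta^2]$ with $n'<\bar n$ is at most $(1+C\sqrt\gamma+o(1))\Gamma_i^\pm g_i^\pm(n,x)$.*

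*(b) W.h.p., simultaneously for all $n$ and $x$, $\max_if_i^\pm\le e^{-cL}$ and $\sum_if_i^\pm\ge(1-o(1))\rho^\pm-o(1)$.*

**Proof.** We treat the plus sign.

(a) Condition on the large observations of a tame system. The number $r$ of small observations by time $n$ is $n-o(L)$. Let $h=\lfloor\gamma/\delta^2\rfloor$ and $Z^{\max}=\max_{0\le j\le h}(Z_{r+j}-Z_r)$. The mean of $Q_i$ is at most $\beta_i/\bar n$, so an exceedance implies
$$Z_r>nx-T^+_{\bar n}-\beta_i-Z^{\max}.$$
Apply (A.3) with $\Lambda'(\lambda)=x$, noting that $\lambda\le2\delta$ and $r\Lambda(\lambda)\le n\Lambda(\lambda)$. The conditional probability is at most
$$(1+o(1))\,g_i^+(n,x)\,e^{2\delta(T^+_{\bar n}+\beta_i)}\,\mathrm Ee^{\lambda Z^{\max}}.$$
Doob's $L^2$ inequality gives $\mathrm Ee^{\lambda Z^{\max}}\le1+2(e^{h\Lambda(2\lambda)}-1)^{1/2}\le1+C\sqrt\gamma$. Now take expectations.

(b) By (A.8) and the exponential Markov inequality, $f_i^+\le e^{-cL}$ whenever $m\le L$ and $\hat Q_{i,n-m}$ is regular. We claim that
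$$\mathrm E[f_i^+\wedge e^{-cL}]\ge(1-o(1))\Gamma_i^+g_i^+.\tag{A.9}$$
Condition on the large observations up to time $n$, and suppose $T_n^\pm\le t$. Then $m=o(L)$. Let $m^+$ be the number of positive ones.

Fix an integer $R\ge2$. Consider resamples that contain each positive large observation exactly $R$ times, and no negative one. They have probability at least $(e^{-2}2^{-R}/R!)^m$, and they lie in $\mathcal C_i$. For such resamples it suffices that $Z^*>nx-w$, where
$$0\le w=(R-1)T_n^++T_n^--Rm=o(n\delta).$$
By Lemma A.3, the probability of this, averaged over regular small samples, is at least
$$(1-o(1))\,g_i^+\exp(c_2\delta w-CRm\delta^2).$$
Here we used that $rI_{Q_i}(v/r)$ has $v$-derivative at least $c_2\delta$ and $r$-derivative $O(\delta^2)$, with $c_2>0$ independent of $R$.

Choose $R$ with $(R-1)c_2\ge3$. Each large observation has $\delta|Y|\ge M\to\infty$, so its exponential gain outweighs its constant cost. A positive one contributes a net factor of at least $3e^{2\delta Y}$, and a negative one at least $1+20\delta|Y|$. With $V_j=|Y_{ij}|\mathbf 1\{Y_{ij}<-b\}$, the left side of (A.9) is therefore at least
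$$(1-o(1))\,g_i^+\,\mathrm E\Big[3^{m^+}e^{2\delta T_n^+}\prod_{j\le n}(1+20\delta V_j);\ T_n^+\le t,\ T_n^-\le t\Big].$$

Given the positive large observations, at least $\bar n/3$ others remain, and they are i.i.d. given $Y\le b$. The product thus has conditional mean at least $(1+20\delta\mathrm EV_1)^{\bar n/3}\ge e^{2\delta\beta_i}$. Under the measure weighted by this product, $T_n^-$ has mean $O(n\delta^{q-1})=o(t)$. The restriction $T_n^-\le t$ therefore costs only a factor $1-o(1)$.

Finally, $\binom{\bar n}{j}\le3^j\binom nj$ for $j\le t/b$. Conditioning on the number of positive large observations gives
$$\mathrm E[3^{m^+}e^{2\delta T_n^+};T_n^+\le t]\ge\mathrm E[e^{2\delta T^+_{\bar n}};T^+_{\bar n}\le t].$$
This proves (A.9).

The variables $f_i^+\wedge e^{-cL}$ are independent. For fixed $\zeta>0$ and $\rho^+\ge\zeta$, their sum is below $(1-\zeta)\rho^+$ with probability at most $\exp(-c_\zeta e^{cL})$. Take a union bound over $n$ and over a grid of levels with spacing $\delta/L^2$. Monotonicity in $x$ and (A.7) cover the intermediate levels. Let $\zeta\downarrow0$. □

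**The critical window.** Put $\Psi_n=\Psi(\rho^+(n,\cdot),\rho^-(n,\cdot))$, which is nondecreasing in $n$. Fix $0<\gamma<(1-\alpha)/4$. Let $n^\circ$ be the first $n\ge\nu_0$ with $\Psi_n\ge1-\alpha-\gamma$. By (A.2) and (A.7), $n^\circ\sim n_c$.

Apply Lemma A.2 to the variables $e^*_{i,n}\mathbf 1_{\mathcal C_i}$. With Lemma A.7(b), (A.1) and (A.4), this gives $P_n^*\le\Psi_n+o(1)$ throughout the block, w.h.p. Consequently,
$$N\ge n^\circ\quad\text{w.h.p.}\tag{A.10}$$

For the marginal rule put $x_\pm=\delta$. For the pairwise rule use continuity to choose $x_++x_-=\delta$ with $\rho^+(n^\circ,x_+)=\rho^-(n^\circ,x_-)$. Then
$$\rho^+(n^\circ,x_+)+\rho^-(n^\circ,x_-)\asymp1,\qquad x_\pm\sim x_0,\tag{A.11}$$
with constants independent of $\gamma$. To see this, call the sum $2r$. We have $\Psi_{n^\circ}\le1-(1-e^{-r})^2$, which bounds $r$ above. We also have $1-\alpha>\Psi_{n^\circ-1}\ge e^{-(2+o(1))r}$, which bounds it below. Then (A.7) locates $x_\pm$.

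**Lemma A.8.** *For each fixed $A$ there is $\eta=\eta(A,\gamma)>0$ with the following property. For any deterministic $n'\in[n^\circ,n^\circ+A/\delta^2]$, w.h.p.,*
$$P_n^*\le(1-\eta)P^*_{n'}+o(1)\qquad\text{whenever }\gamma/\delta^2\le h:=n'-n\le1/\delta^2.$$

**Proof.** *Step 1: the last observations.* Call a system *orderly* if its last $\lfloor\delta^{-2}\rfloor$ observations up to time $n'$ are small and, for all $h\le\delta^{-2}$, the last $h$ satisfy
$$\sum|Y|^3\le\sqrt\kappa\,\delta^{-3},\qquad\Big|\sum Y^2-h\sigma^2\Big|\le\kappa^{1/4}\delta^{-2}.$$
Condition on the unordered samples at time $n'$, and suppose they meet the requirements of $\mathcal G$ at that time. The last observations are then a sample without replacement. They include a large one with probability $O(\kappa)$. The third-moment bound is violated with probability $O(\sqrt\kappa)$, by Markov's inequality. The small values have empirical fourth moment at most $2\kappa M/\delta^2$. Kolmogorov's inequality for sampling without replacement thus bounds the remaining probability by $O(M\sqrt\kappa)$.

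Each system is therefore orderly with conditional probability $1-o(1)$. The law of $e^*_{n'}$ depends only on the unordered samples. By Markov's inequality, w.h.p., the following both hold:

- With bootstrap probability $1-o(1)$, both extremes of $e^*_{n'}$ belong to orderly systems (ties broken by index).
- Orderly systems carry at least half of each sum $\sum_if_i^\pm(n',x_\pm)$.

*Step 2: one orderly system.* Work on $\mathcal G$. Let $\Lambda_n,\Lambda_{n'}$ be the centered cumulant functions of its small values at the two times, evaluated at $0<\lambda\le C\delta$. Let $d_j$ be the $h$ new observations minus the old mean $\hat\mu$. From $\log(1+u)\le u$,
$$(n'-m)(\Lambda_{n'}-\Lambda_n)\le\sum_j(e^{\lambda d_j-\Lambda_n}-1-\lambda d_j)=\frac{\lambda^2}2\sum_jd_j^2-h\Lambda_n+O(\sqrt\kappa\,e^{CM})=o(1).$$
For $m^*\le L$ and $r=n-m^*$, it follows that
$$(r+h)\Lambda_{n'}-r\Lambda_n\le h\lambda^2\sigma^2/2+o(1).\tag{A.12}$$

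The large observations are the same at both times, and hence so is the law of $\Delta$ given $m^*$. For $j\le L$, the logarithm of $\Pr\{\mathrm{Binomial}(n,m/n)=j\}$ has $n$-derivative $O(L^2/n^2)=O(\delta^4)$. The two laws of $m^*$ thus agree on $[0,L]$ up to a factor $1+o(1)$.

Fix $x\in\mathcal X$ and $(m^*,\Delta)$ with $m^*\le L$. In (A.8), the threshold for $Z^*$ at time $n$ is $v=nx-\Delta+(m^*-m)\hat\mu$. At time $n'$ it is $v+hx+O(1)$, because $\hat\mu$ changes by $O(1/L)$. Consider the ratio of the later conditional tail probability to the earlier one.

If $v/\sqrt n$ is bounded above, the ratio is $1+o(1)$ by the central limit theorem, since $hx=o(\sqrt n)$. If $\sqrt n\ll v\le2nx$, apply (A.3) at both times with the $\lambda$ that gives $z=0$ at time $n$. By (A.12), the ratio is at most
$$(1+o(1))\exp\Big\{-\frac{hx^2}{\sigma^2}\,u\Big(1-\frac u2\Big)\Big\},\qquad u=\frac v{nx}.$$
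By a subsequence argument, the ratio is at most $1+o(1)$ uniformly in $v\le2nx$. On $\mathcal C_i$ we have $u\in[1/2,3/2]$, and the ratio is at most $(1+o(1))e^{-c\gamma}$.

Let $e_i'=e^*_{i,n'}\mathbf 1\{m^*\le L,\ |Z^*|\le1.3n_cx_0\}$. The event $e_i'>x$ requires $v\le2nx$. Integrating over $(m^*,\Delta)$, and treating the other sign likewise, gives
$$\Pr{}^*\{\pm e^*_{i,n}>x\}\ge(1-\epsilon_\delta)\Pr{}^*\{\pm e_i'>x\}+c_3\gamma f_i^\pm(n',x)\qquad(x\in\mathcal X).\tag{A.13}$$
Here $0<c_3\le1$, and we may take $2\max_{i,\pm}f_i^\pm(n',\underline x)\le\epsilon_\delta\to0$. Moreover,
$$\Pr{}^*\{e'\ne e^*_{n'}\}\le k(C\kappa)^L+2\sum_iw_i^{3/2}=o(1).$$

*Step 3: coupling.* Build a vector $\tilde e$ with independent coordinates, equal to zero for systems that are not orderly. An orderly system is treated as follows:

- With probability $1-\epsilon_\delta$ it copies $e_i'$.
- With probability $c_3\gamma f_i^\pm(n',x_\pm)$ it receives the label $\pm$, and a fresh draw of $e^*_{i,n'}$ conditioned on $\{\pm e^*_{i,n'}>x_\pm\}\cap\mathcal C_i$.
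- Otherwise it equals zero.

These choices are made independently of $e^*_{n'}$. By (A.13) and quantile coupling, $e_n^*$ fails with at least the probability that $\tilde e$ does.

One label forces failure under the marginal rule, and two opposite labels do so under the pairwise rule. By Step 1, Lemma A.7(b), (A.7) and (A.11), the labels force failure with probability at least some $\eta>0$. Except with probability $o(1)$, both extremes of $e^*_{n'}$ are copied into $\tilde e$. Hence $\tilde e$ avoids failure with probability at most $(1-\eta)P^*_{n'}+o(1)$. Apply (A.4). □

**Completion of the proof.** Let $h_0=\lceil\gamma/\delta^2\rceil$. We first show that every deterministic interval $J\subset[n^\circ,\bar n)$ of length at most $2h_0$ satisfies
$$\Pr\{e_n^{\rm t}\text{ fails for some }n\in J\}\le\alpha+\gamma+C\sqrt\gamma+o(1).\tag{A.14}$$
For a tame system to pass both $\underline x$ and $-\underline x$ within $J$, its small sum must move by $cn_c\delta$ in at most $\delta^{-2}$ steps. Use the exponential maximal inequality with $\lambda$ a large multiple of $\delta$. It bounds this probability by $o(1/k)$, so w.h.p. no system does so. We may then represent each system by its value of greatest modulus over $J$. Lemmas A.2 and A.7(a), together with (A.1) and $\Psi_n\ge1-\alpha-\gamma$, give (A.14).

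Fix a large $A$, and put $s=A/(n_c\delta)$. Sum Lemma A.7(a) over intervals of length $\delta^{-2}$, using (A.7) and (A.11). Except with probability $Ce^{-cA}+o(1)$, we obtain for all $i$
$$\pm e^{\rm t}_{i,n}\le x_\pm+s\quad(n^\circ\le n<\bar n),\qquad\pm e^{\rm t}_{i,n}\le x_\pm\quad(n^\circ+A/\delta^2\le n<\bar n).\tag{A.15}$$
Let $E_i$ be the event that $\pm e^{\rm t}_{i,n}>x_\pm-s$ for some sign and some $n\in[n^\circ,\bar n)$. The same summation gives $\sum_i\Pr(E_i)=O(1)$ and $\max_i\Pr(E_i)\to0$.

On (A.10), (A.15) and the event of Lemma A.6, noncoverage implies that $n^\circ\le N\le n^\circ+A/\delta^2$ and that the vector $(e_{i,N}\mathbf 1_{E_i})_i$ fails.

It remains to separate this vector from the stopping time. Whenever $E_i$ occurs, replace the data of system $i$ by an independent sample drawn conditionally on $E_i^c$. Each modified system has that conditional law whether or not it was replaced. The modified data are therefore independent of the whole process $(e_{i,n}\mathbf 1_{E_i})_{i,n}$.

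Only $O_P(1)$ systems are replaced. The originals are tame, so on $\mathcal G$ their bootstrap variances are $o(\delta^2)$ throughout the block. The same holds w.h.p. for the replacements, by Markov's inequality for $\sum_{j\le\bar n}Y_{ij}^2$. Let $\tilde P_n^*$ be the bootstrap probability of no failure for the modified data. Chebyshev's inequality and (A.4) give $\sup_{\nu_0\le n\le\bar n}|\tilde P_n^*-P_n^*|\to0$ in probability.

Consider the grid $n^\circ+jh_0$, $0\le jh_0\le(A+1)/\delta^2$, which has a bounded number of points. Take $\eta$ from Lemma A.8 with $A+1$ in place of $A$. Let $\tilde N$ be the first grid point with $\tilde P_n^*\ge(1-\alpha)(1+\eta/2)$, or the last grid point if there is none.

Suppose $n^\circ\le N\le n^\circ+A/\delta^2$. W.h.p., the grid point $n'\in[N+h_0,N+2h_0)$ has $P^*_{n'}\ge(1-\alpha)/(1-\eta)-o(1)$. Thus $\tilde N\le n'$ and $P^*_{\tilde N}\ge1-\alpha$. It follows that $N\in[\tilde N-2h_0,\tilde N]$.

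Since $\tilde N$ is independent of $(e_{i,n}\mathbf 1_{E_i})_{i,n}$, we may condition on it and apply (A.14). This gives
$$\limsup_{\delta\downarrow0}\Pr\{D(e_N)>\delta\}\le\alpha+\gamma+C\sqrt\gamma+Ce^{-cA}.$$
Let $A\to\infty$ and $\gamma\downarrow0$. This proves (a) and (c). □

### A.3 Proof of Theorem 2

Call a quantity *negligible* if it is $O(\delta^c)$ for some $c>0$. The function $D$ is a maximum of at most $k^2$ linear forms. Let $H$ be its distribution function under $N(0,\Sigma)$, and put $z=\Phi^{-1}(1-\alpha/2)$. By (1) and (2), $z\le a\le C\sqrt{\log k}$. Set $n_G=\lceil a^2/\delta^2\rceil$ and $u_0=z/2$.

Lemma A.1, applied to a form of variance at least 1, shows that w.h.p. the procedure does not stop by time $u_0^2/\delta^2$.

Choose $\eta>0$ with $q\eta<q-2-\tau$, and put $B=\delta^{\eta-1}$. Since $kn_GB^{-q}\to0$, w.h.p. no $|Y_{ij}|$ with $j\le2n_G$ exceeds $B$. We may thus replace $Y_{ij}$ by $Y_{ij}\mathbf 1\{|Y_{ij}|\le B\}$ and recenter. This changes covariances by $O(B^{2-q})$ and normalized sums by $O(\sqrt{n_G}B^{1-q})$. Both changes are negligible.

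By Bernstein's inequality and a union bound, w.h.p. all resampling covariances differ negligibly from the true ones for $u_0^2/\delta^2\le n\le2n_G$. Consider the forms with standard deviation at most $1/\log(1/\delta)$. The probability that any of them exceeds $u_0/2$ is negligible for the Gaussian vector. By Bernstein's inequality, the same holds for the normalized data and bootstrap sums.

Divide each remaining form by its standard deviation and apply Theorem A.1, repeating coordinates if necessary. Uniformly in $u\ge u_0$ and in this range of $n$, the following are negligible, the first one w.h.p.:
$$\Pr{}^*\{\sqrt nD(e_n^*)\le u\}-H(u),\qquad\Pr\{\sqrt nD(e_n)\le u\}-H(u).\tag{A.16}$$
Theorem A.1 also shows that $H(u+s)-H(u)$ is negligible whenever $s$ is.

All forms have bounded variance, so the Gaussian isoperimetric inequality gives $\Phi^{-1}(H(u+s))\ge\Phi^{-1}(H(u))+cs$. With (A.16), this makes $\delta\sqrt N-a$ negligible w.h.p. Hence $|N-n_G|\le\delta^cn_G$ w.h.p., which proves (a).

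The maximal form of Bernstein's inequality over this window, with a union bound over systems, makes $\sqrt{n_G}\,D(e_N-e_{n_G})$ negligible w.h.p. The second part of (A.16) and the bound on increments of $H$ now give $\Pr\{D(e_N)\le\delta\}\to H(a)=1-\alpha$. □

### A.4 Proof of Theorem 3

Let $G,G'$ be independent random signs, drawn afresh in each replication and shared by all systems. Put $z=\Phi^{-1}(1-\alpha/2)$ and measure time by $v=n\delta^2$.

**Part (a).** Let $d=1$ for the marginal rule and $d=2$ for the pairwise rule, and put $v_0=d^2z^2$. System 1 outputs $-G$, and system $i\ge2$ outputs $G+\xi_i$. The $\xi_i$ are independent of $G$ and of each other. Each equals $\pm\epsilon/\delta$ with probability $\lambda\delta^2/(2k)$ per sign, and is zero otherwise. For $\epsilon,\lambda\in(0,1)$ we have $\mathrm E|\xi_i|^q\le1$, so the assumptions hold.

On the time scale $v$, the nonzero $\xi_i$ ("jumps") converge to a Poisson process of rate $\lambda$. Since $D(e_n^*)$ is at least $d$ times the absolute bootstrap error of $\bar G$, we have $\delta^2N\ge v_0-o_P(1)$. If no jump occurs by $v_0$, then $\delta^2N\to v_0$ and the conditional coverage tends to $1-\alpha$.

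Suppose exactly one jump occurs by $2v_0$, and that it occurs before $v_0$. Put $u=\sqrt v/d$ and $s=\epsilon/(d\sqrt v)$. Let $Z$ be standard normal and $W$ an independent Poisson(1) variable. Uniformly on $[v_0,2v_0]$, $P_n^*$ converges in probability to
$$\Pr\{|Z|\le u,\ |Z+(W-1)s|\le u\},$$
with the additional constraint $|W-1|\epsilon\le v$ for the pairwise rule. This limit is strictly increasing in $v$. Since $\mathrm E|W-1|=2/e$, it equals
$$2\Phi(u)-1-(2/e)s\phi(u)+O(\epsilon^2).$$
For small $\epsilon$, $\delta^2N$ converges to the point in $(v_0,2v_0)$ where this limit passes $1-\alpha$. By Anscombe's theorem, the conditional coverage tends to the value there of
$$\Phi(u-s)-\Phi(-u)=1-\alpha-(1-2/e)s\phi(u)+O(\epsilon^2).$$
Fix $\epsilon$ so that this is below $1-\alpha$. The present case has limiting probability $\lambda v_0+O(\lambda^2)$, while two or more jumps by $2v_0$ have probability $O(\lambda^2)$. A small $\lambda$ proves (a).

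**Part (b).** Put $v_0=4z^2$, fix a large integer $m$, and let $J=1.2v_0/(m\delta)$. In each replication, independently of $G$ and $G'$, a shock occurs with probability $m\delta^2/v_0$. Its type $T$ is uniform on $\{1,\dots,\lceil\delta^{-q}\rceil\}$; without a shock, $T=0$.

The best system outputs $G$. Two systems output $G\pm G'-2\delta$. For each nonempty set $S$ of at most $2m$ types, one further system outputs
$$G+J\big(\mathbf 1\{T\in S\}-\Pr\{T\in S\}\big)-1.1\delta.$$
Then $k$ is polynomial in $1/\delta$. Since $J^q\Pr\{T\in S\}\to0$, the assumptions hold.

Because of the two systems containing $G'$, w.h.p. the procedure does not stop before $0.99v_0$. With limiting probability $1-O(1/m)$, the number of shocks lies in $[0.98m,1.02m]$ throughout $[0.99v_0,1.01v_0]$. Work on this event.

Subtract the common bootstrap error of $\bar G$ from all systems. The bootstrap errors of the systems indexed by $S$ then lie between $-(J/n)\sum(W_j-1)_-$ and $(J/n)\sum(W_j-1)_+$, where the sums run over shocks. The bootstrap means of these bounds have modulus at most
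$$\frac{1.2\times1.02}{0.99\,e}\,\delta<0.46\,\delta,$$
and their variances are $O(\delta^2/m)$. So all these errors lie in $[-\delta/2,\delta/2]$ with bootstrap probability $1-O(1/m)$. At time $1.01v_0$ it follows that
$$P_n^*\ge2\Phi(z\sqrt{1.01})-1-O(1/m)-o_P(1),$$
which exceeds $1-\alpha$ w.h.p. when $m$ is large.

The procedure therefore stops in $[0.99v_0,1.01v_0]$. Let $S$ be the set of types observed by then. The sample mean of the corresponding system exceeds that of the best system by at least
$$\big(1.2\times0.98/1.01-1.1-o(1)\big)\delta>0.$$
Thus $\limsup_{\delta\downarrow0}\mathrm{PCS}=O(1/m)$, which is below $\eta$ for large $m$. □
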